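# Weight Decay Identifies the Ground-Truth Reward in Overparameterized Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) aims to recover an expert's reward, but a single expert determines the reward only up to potential shaping. A wide reward network can approximate every shaped reward, so even global maximization of the likelihood does not identify the true one. We prove that ordinary weight decay resolves this ambiguity. If the true reward is a generic two-layer ReLU network, every near-maximizer of the weight-decayed likelihood, at every width, is close to the true reward up to an affine shaping function. This holds for noisy and for deterministic smooth dynamics. When affine rewards are identifiable, only an additive constant remains. Then $n$ trajectories give error $\tilde O(n^{-1/2})$ in $L^2$ and $\tilde O(n^{-1/3})$ uniformly, including on states that the expert never visits, so the learned reward transfers to arbitrary new dynamics. No anchor action or second environment is used. In contrast, we give an environment in which training in the kernel regime has constant error for every amount of data.

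## 1 Introduction

IRL infers a reward from the trajectories of an expert. Its main advantage over imitation is that a reward can be optimized again when the dynamics change. This requires the true reward: two rewards that induce the same behavior in one environment can induce very different behavior in another.

Maximum likelihood IRL (ML-IRL) fits a reward whose entropy-regularized optimal policy explains the demonstrations (Zeng et al., 2022). Zhang et al. (2025) study ML-IRL with overparameterized two-layer ReLU rewards and ask whether it provably identifies the ground-truth reward. They linearize the network at initialization, and their final guarantee is a bound on the likelihood gap.

A small likelihood gap does not answer that question. For any bounded function $\Phi$ of the state, the rewards
$$r(s,a)\qquad\text{and}\qquad r(s,a)+\Phi(s)-\gamma\,\mathbb E[\Phi(s')\mid s,a]$$
induce the same policy (Ng et al., 1999; Cao et al., 2021). A wide network can approximate all of them. Which one is learned depends on the inductive bias of the method.

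### 1.1 Challenges

Shaping functions form an infinite-dimensional space about which the expert's policy carries no information. The potential $\Phi$ need not be continuous, and deterministic dynamics do not smooth it. A useful guarantee must also be uniform in the width. We address three questions.

*(i) Can a standard regularizer select the true reward from its shaping class?*

*(ii) How many demonstrations does this take, and does the number grow with the width?*

*(iii) Is feature learning needed, or does a linearized network suffice?*

### 1.2 Contributions

- **Identification.** The true reward has the least weight-decay cost in its shaping class. Every network that nearly lies in this class and nearly attains this cost is close to the true reward, up to an affine shaping function (Theorem 1). The reason is that shaping cannot alter the kinks of the reward, and reproducing those kinks already uses the entire cost.
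- **Rates and transfer.** When affine rewards are identifiable, weight-decayed ML-IRL attains the parametric rate up to logarithms, with constants independent of the width (Theorem 2). The learned reward transfers to every environment on the same state and action spaces (Corollary 1). A single-loop method with exact oracles attains the guarantee (Theorem 3).
- **Extensions.** Identification up to an affine function persists when the discount factor and dynamics are unknown (Theorem 4). The main theorems also hold for finite sets of at least three actions (Theorem 5).
- **Separation.** Kernel-regime ML-IRL fails on instances that weight decay solves (Proposition 2).

## 2 Related Work

### 2.1 Reward Identifiability

Non-identification from one expert is classical (Magnac and Thesmar, 2002; Cao et al., 2021). Known remedies restrict the reward to depend on the state alone (Fu et al., 2018), fix a normalization at every state (van der Laan et al., 2025), or observe several environments (Rolland et al., 2022; Villin et al., 2026). Schlaginhaufen and Kamgarpour (2026) prove parametric rates for rewards that are linear in finitely many known features. Our features are unknown, and their span is dense.

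Sparsity has been used to choose among rewards since Ng and Russell (2000). Jenner and Gleave (2022) sparsify rewards by shaping, and Shehab et al. (2025) compute time-varying rewards with few switches or low rank. Schlaginhaufen and Kamgarpour (2023) observe experimentally that an $\ell_1$ constraint helps recover a sparse tabular reward. To our knowledge, no earlier theorem shows that regularizing a universal class of reward networks recovers the true reward from one expert.

### 2.2 Neural Network Analysis

Weight decay acts as an $\ell_1$ penalty on normalized neurons (Neyshabur et al., 2015; Bach, 2017), and Ongie et al. (2020) describe it through integrals over hyperplanes. Reading neurons off kinks is the basis of network extraction (Rolnick and Kording, 2020).

For regression, teacher recovery under weight decay is studied by Akiyama and Suzuki (2021), Wang et al. (2022), and Zhou and Ge (2024). We use the dual-certificate idea of Candès and Fernandez-Granda (2014). We also use the test-function method and average-neuron decomposition of Zhou et al. (2021) and Zhou and Ge (2024). In those works the labels reveal the teacher's values. Here the teacher is visible only modulo all shaping functions, and the new ingredient is a family of tests that nearly annihilates this whole space.

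## 3 Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are compact Euclidean sets with nonempty interior. Their product $\mathcal X$ lies in the unit ball of $\mathbb R^d$, with $d\ge2$. Write $x=(s,a)$ and $\bar x=(x,1)$. The environment has kernel $P$, initial law $\mu_0$ and discount factor $\gamma\in(0,1)$. We write $P\Phi(x)=\int\Phi(s')P(ds'\mid x)$ and $\langle F,\mu\rangle=\int F\,d\mu$.

### 3.1 Entropy-Regularized Reinforcement Learning

Policies are densities with respect to the uniform probability measure $da$ on $\mathcal A$. For a bounded reward $r$, the soft-optimal values and policy satisfy
$$Q_r=r+\gamma PV_r,\qquad V_r(s)=\log\int e^{Q_r(s,a)}da,\qquad \pi_r=e^{Q_r-V_r}.$$
The occupancy measure of a policy is $\rho_\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}_\pi(x_t)$. Its state marginal equals $(1-\gamma)\mu_0+\gamma\rho_\pi P$. With the shaping operator $D\Phi=\Phi-\gamma P\Phi$, this gives
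$$\log\pi_r=r-DV_r,\qquad \langle D\Phi,\rho_\pi\rangle=(1-\gamma)\langle\Phi,\mu_0\rangle. \tag{1}$$

### 3.2 Problem Formulation

The expert follows $\pi^E=\pi_{r^*}$ and has occupancy $\rho$. The norm $\|\cdot\|_2$ is that of $L^2(\rho)$, while $\|\cdot\|_\infty$ is the supremum over all of $\mathcal X$. Let $J(r)=(1-\gamma)\langle V_r,\mu_0\rangle$. By (1), the normalized log-likelihood is
$$\mathcal L(r)=\langle\log\pi_r,\rho\rangle=\langle r,\rho\rangle-J(r).$$

Given $n$ independent expert trajectories, let $\hat\rho$ be the average of their measures $(1-\gamma)\sum_t\gamma^t\delta_{x_t}$, and put
$$\widehat{\mathcal L}(r)=\langle r,\hat\rho\rangle-J(r).$$
Up to normalization, this is the objective whose gradient the algorithms of Zhang et al. (2025) estimate.

## 4 Proposed Algorithm

### 4.1 Neural Network Parameterization

We train both layers and penalize weights but not biases. With $\sigma(t)=\max(t,0)$, let
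$$r_\theta(x)=b_0+\frac1m\sum_{i=1}^m c_i\,\sigma(w_i\cdot x+b_i),\qquad \Omega(\theta)=\frac1{2m}\sum_{i=1}^m\big(c_i^2+|w_i|^2\big).$$
We call $\Omega(\theta)$ the *cost*.

For $z=(w,b)$, write $\sigma_z(x)=\sigma(z\cdot\bar x)$. The *kink* of $z$ is the hyperplane $z\cdot\bar x=0$. Call $z$ a *unit neuron* if $|w|=1$ and $|b|\le1$. By homogeneity and the AM–GM inequality, every network has on $\mathcal X$ a *normal form*
$$r_\theta=\text{const}+\sum_i c_i\sigma_{z_i},\qquad z_i\text{ unit neurons},\qquad\sum_i|c_i|\le\Omega(\theta), \tag{2}$$
with rescaled coefficients $c_i$. Clipping a normalized bias to $[-1,1]$ changes only the constant. Conversely, any normal form with at most $m$ terms can be realized at width $m$ with cost $\sum_i|c_i|$.

The true reward, or *teacher*, is
$$r^*=\text{const}+\sum_{j=1}^k c_j^*\sigma_{z_j^*},\qquad \Omega^*=\sum_j|c_j^*|,$$
with unit neurons $z_j^*=(w_j^*,b_j^*)$ and $c_j^*\ne0$. The learner knows a bound $R\ge\max(1,\Omega^*)$, but does not know $k$.

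### 4.2 ML-IRL with Weight Decay

The estimator solves
$$\max_\theta\ \widehat{\mathcal L}(r_\theta)-\lambda\Omega(\theta)\quad\text{subject to}\quad\Omega(\theta)\le R. \tag{3}$$

**Definition 1.** A network of any width is a *$\lambda$-fit* if $\Omega(\theta)\le R$ and
$$\widehat{\mathcal L}(r_\theta)-\lambda\Omega(\theta)\ \ge\ \widehat{\mathcal L}(r^*)-\lambda\Omega^*-\lambda^2 .$$

At every width $m\ge k$, any solution of (3) to accuracy $\lambda^2$ is a $\lambda$-fit.

### 4.3 A Single-Loop Method

The following conditional-gradient method (Jaggi, 2013; Bach, 2017) adds one neuron and performs one Bellman backup per iteration.

> **Algorithm 1.** Set $r_0=0$, $Q_0=0$ and $\alpha=(\log K)/K$. For $t=0,\dots,K-1$:
>
> 1. Let $\rho_t$ be the occupancy of the policy $\pi_t\propto e^{Q_t}$.
> 2. Choose a unit neuron $z_t$ and $c_t\in[-R,R]$ maximizing $c\,\langle\sigma_z,\hat\rho-\rho_t\rangle-\lambda|c|$.
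> 3. Set $r_{t+1}=(1-\alpha)r_t+\alpha c_t\sigma_{z_t}$.
> 4. Set $Q_{t+1}=r_{t+1}+\gamma P\log\int e^{Q_t}da$.
>
> Return $r_K$, realized with cost equal to the sum of its absolute coefficients.

Steps 1, 2 and 4 are exact oracles. We do not claim that they take polynomial time. Our recovery theorems apply to every $\lambda$-fit, however it is found.

## 5 Theoretical Analysis

### 5.1 Definitions

**Definition 2.** The *shaping space* $\mathcal U$ is the closure in $L^2(\rho)$ of $\{D\Phi:\Phi\text{ bounded}\}$. Let $\mathcal N$ be the space of affine functions in $\mathcal U$. Let $\kappa$ be the largest number in $(0,1]$ such that
$$\operatorname{dist}_2(\ell,\mathcal U)\ge\kappa\operatorname{dist}_2(\ell,\mathcal N)\quad\text{for every affine }\ell.$$

Such a positive $\kappa$ exists by finite dimensionality. The space $\mathcal N$ contains the constants and has dimension at most $d+1$. We say that *affine rewards are identifiable* if it contains only constants.

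### 5.2 Assumptions

A single parameter $L\ge1$ quantifies all three assumptions.

**Assumption 1 (Nondegenerate teacher).** For $i\ne j$, $|z_i^*\pm z_j^*|\ge1/L$. The action component of each $w_j^*$ has norm at least $1/L$.

**Assumption 2 (Occupancy near the kinks).** For each $j$, there is a point $x_j$ on the $j$-th kink and a cylinder
$$Z_j=\{x_j+y+tw_j^*:\ y\in B_j,\ |t|\le\tau_j\}\subset\operatorname{int}\mathcal X .$$
Here $B_j$ is a centered ball in $(w_j^*)^\perp$, and both its radius and $\tau_j$ lie in $[1/L,1]$. We require
$$\rho\ge L^{-1}\mathrm{Unif}(Z_j),\qquad \rho\big(|z_j^*\cdot\bar x|\le t\big)\le Lt\quad\text{for all }t>0.$$

The expert need only cover one patch of each kink. The cylinders may overlap and may cross other kinks.

**Assumption 3 (The dynamics create no kink there).** Near each $Z_j$ there is a vector field $X$ with $X\cdot w_j^*=1$ and $C^2$ norm at most $L$, with the following property. For every bounded measurable $\Phi$, the function $P\Phi$ is $C^2$ along the integral curves of $X$, and its derivatives along them satisfy
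$$|X(P\Phi)|+|X^2(P\Phi)|\le L\sqrt{P(\Phi^2)}.$$

With noise, any direction across the kink can serve. Without noise, we cross the kink while holding the next state fixed.

**Proposition 1 (Genericity).** *Suppose $\mu_0$ dominates a positive multiple of Lebesgue measure on $\mathcal S$, and one of the following holds.*

*(a) $s'=\Pi(f(x)+\text{noise})$, where $f$ is $C^2$, the noise is an independent nondegenerate Gaussian, and $\Pi$ is any measurable map into $\mathcal S$.*

*(b) $P(\cdot\mid x)$ depends only on $f(x)$, where $f$ is a $C^3$ map into $\mathbb R^{d'}$ with $d'<d$, whose Jacobian has rank $d'$ almost everywhere. This includes deterministic dynamics $s'=f(x)$.*

*Then for almost every choice of teacher neurons whose kinks meet $\operatorname{int}\mathcal X$, Assumptions 1–3 hold for some finite $L$.*

### 5.3 Theorems

Assumptions 1–3 are in force. We write $A\lesssim B$ if $A\le CB$, where $C$ is bounded by a universal polynomial in $d,k,L,R,1/\kappa$ and $1/(1-\gamma)$. The letter $C$ always denotes such a constant. **No constant depends on the width.**

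**Theorem 1 (Weight decay resolves shaping).** *For a network of any width with $\Omega(\theta)\le R$, put*
$$\varepsilon=\operatorname{dist}_2(r_\theta-r^*,\mathcal U),\qquad \bar\varepsilon=\varepsilon\log(3+1/\varepsilon),\qquad \xi=\Omega(\theta)-\Omega^*,$$
*with $\bar\varepsilon=0$ if $\varepsilon=0$. Then $\xi\ge-C\bar\varepsilon$, and there is $\ell_0\in\mathcal N$ such that*
$$\|r_\theta-r^*-\ell_0\|_2\lesssim\xi_++\bar\varepsilon,\qquad \|r_\theta-r^*-\ell_0\|_\infty\lesssim\xi_++\varepsilon^{2/3}.$$
*Moreover, $\varepsilon^2\lesssim\mathcal L(r^*)-\mathcal L(r_\theta)$.*

In particular, $r^*$ has the least cost among all networks that maximize the population likelihood. Every other least-cost maximizer differs from it by an element of $\mathcal N$.

**Proof sketch.** We measure the change of slope across a kink by integrating against the second derivative of a bump of thickness $h$. The response to the matching neuron is $1$. The response to any shaping function of unit $L^2$ norm is $O(\sqrt h)$. A network in the teacher's shaping class must therefore spend cost $|c_j^*|$ near the $j$-th kink for every $j$, leaving only $\xi$ for everything else. Combining these tests over all scales $h$ gives the rates. The full proof is in Supplementary C.

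**Theorem 2 (Finite-sample recovery).** *Let $p\in(0,1)$ and $\iota=\sqrt{\log(2n/p)/n}$. There is $C_*\lesssim1$ with the following property. Suppose affine rewards are identifiable and $C_*\iota\le\lambda\le1$. Put $\Lambda=\log(3+1/\lambda)$. With probability at least $1-p$, every $\lambda$-fit satisfies, for some constant $\ell_0$,*
$$\|r_\theta-r^*-\ell_0\|_2\lesssim\lambda\Lambda^2,\qquad\|r_\theta-r^*-\ell_0\|_\infty\lesssim(\lambda\Lambda)^{2/3}.$$
*For general $\mathcal N$, the same holds with $\ell_0\in\mathcal N$ whenever $C_*\sqrt\iota\le\lambda\le1$.*

Taking $\lambda=C_*\iota$ gives the rates in the abstract.

**Corollary 1 (Transfer).** *Suppose affine rewards are identifiable and $\lambda=C_*\iota\le1$. On the event of Theorem 2, consider any environment on $\mathcal S\times\mathcal A$, with any kernel, initial law and discount factor $\gamma'<1$. A policy that is optimal there for a $\lambda$-fit is $\tilde O(n^{-1/3})/(1-\gamma')$-optimal for $r^*$, with or without entropy regularization.*

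Indeed, apart from a common constant, the value of each policy changes by at most $\|r_\theta-r^*-\ell_0\|_\infty/(1-\gamma')$.

**Remark.** The affine term comes only from the identity $\sigma(t)-\sigma(-t)=t$. If the teacher and learner use the activation $|t|$, Theorems 1 and 2 and Corollary 1 hold with $\ell_0$ constant, with no condition on $\mathcal N$ and no dependence on $\kappa$ (Supplementary C).

**Theorem 3 (Single-loop recovery).** *For $K\ge2$ and $\lambda\le1$, Algorithm 1 returns a feasible network whose objective is within $C(\log K)/K$ of the supremum of (3) over all widths. Thus $K=\tilde O(\lambda^{-2})$ iterations produce a $\lambda$-fit.*

**Theorem 4 (Unknown environment).** *Let $P'$ be any kernel satisfying Assumption 3, and let $0\le\gamma'\le1-1/L$. Suppose $\Omega(\theta)\le R$, and let $\pi'$ be soft-optimal for $r_\theta$ under $(P',\gamma')$. Then*
$$\inf_{\ell\ \mathrm{affine}}\|r_\theta-r^*-\ell\|_\infty\lesssim(\Omega(\theta)-\Omega^*)_++\|\log\pi'-\log\pi^E\|_2^{2/5}.$$

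One may therefore search jointly over rewards and over a family of such environments that contains the true one. The least-cost explanation of the expert still has the true reward, up to an affine function.

**Finite actions.** Let $\mathcal A=\{1,\dots,q\}$, and let $\mathcal S$ lie in the unit ball of $\mathbb R^d$, with $d\ge2$. Neurons now have the form $\sigma(w_i\cdot s+b_{i,a})$, with an unpenalized bias for each action. The teacher has $kq$ kinks $z^*_{j,a}=(w_j^*,b^*_{j,a})$ in $\mathcal S$. "Affine" means affine in $s$ for each action.

**Theorem 5 (Finite actions).** *Let $q\ge3$. Suppose the $kq$ kinks are separated as in Assumption 1. Suppose each has a cylinder in $\mathcal S$ on which Assumptions 2 and 3 hold for $\rho(ds,a')$ and $P(\cdot\mid s,a')$, for every action $a'$. Then Theorems 1 and 2 hold for teachers and networks bounded in absolute value by $R$, with constants also polynomial in $q$.*

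## 6 Examples

**The kernel regime fails.** Take $q\ge3$ actions. Let every state be drawn independently and uniformly from the unit ball, whatever action was played. Let $r^*$ have $kq$ distinct kinks that meet the interior. Theorem 5 then applies to both $r^*$ and $-r^*$.

In the kernel limit (Chizat et al., 2019), the reward update of Zhang et al. (2025), with optional ridge decay, takes the form
$$r_{t+1}=(1-\alpha_t\lambda)r_t+\alpha_t\sum_{u\ge0}\gamma^u\big[\mathsf K(\cdot,x_u^E)-\mathsf K(\cdot,x_u^A)\big]. \tag{4}$$
Here $x^E$ is a trajectory drawn uniformly from the data, and $x^A$ is a fresh agent trajectory. With one-hot actions and i.i.d. initialization, the tangent kernel is invariant under permuting the actions. Hence $\mathsf K=\mathsf K_0(s,s')+\mathsf K_1(s,s')\mathbf 1\{a=a'\}$.

**Proposition 2.** *There is $\delta^*>0$, depending only on $r^*$, with the following property. Fix any bounded kernel of this form, initialization, sample size, deterministic stepsizes, $\lambda$, policy update rule and time $t$. For at least one teacher $r^\dagger\in\{r^*,-r^*\}$, with probability at least $1/2$,*
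$$\inf_{\ell\ \mathrm{affine}}\|r_t-r^\dagger-\ell\|_\infty\ge\delta^*.$$

*Proof.* Let a bar denote the average over actions. The average of $\mathsf K((s,a),(s',a'))$ over $a$ does not depend on $a'$. By (4), $\bar r_t$ therefore depends only on the sampled states, so its law does not depend on the teacher. The function $\bar r^*$ has kinks, so its sup-norm distance $\delta^*$ from the affine functions is positive. Modulo affine functions, the open balls of radius $\delta^*$ around $\bar r^*$ and $-\bar r^*$ are disjoint. One of them contains $\bar r_t$ with probability at most $1/2$. Averaging over actions cannot increase the error. ∎

**The structural conditions cannot be dropped.** Take scalar states and actions in intervals around zero, uniform $\mu_0$, and $s'=\beta a$ with $\beta>0$. The rewards $\sigma(s)$ and $\gamma\beta\sigma(a)$ differ by $D\sigma$, so no method can distinguish them. If $\gamma\beta<1$, the teacher $\sigma(s)$ violates only the action condition in Assumption 1. If $\gamma\beta>1$, the teacher $\sigma(a)$ violates only Assumption 3. In each case the teacher has a cheaper equivalent.

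**A deterministic system with full recovery.** Let $\mathcal S=\mathcal A=[-\frac12,\frac12]$, let $\mu_0$ be uniform, and let $s'=sa$. Proposition 1(b) applies. By (6) below, each element of $\mathcal N$ has the form
$$\Phi(s)-\gamma\Phi(sa)=us+va+b\quad\text{almost everywhere}.$$
For almost every $s$, this makes $\Phi$ affine on $[-|s|/2,|s|/2]$ with slope $-v/(\gamma s)$. The slopes must agree, so $v=0$ and $\Phi$ is constant on $(-\frac14,\frac14)$. Then $u=0$ as well. Thus almost every teacher whose kinks meet the interior is recovered up to a constant.

## 7 Conclusions

Likelihood alone cannot identify a neural reward. Likelihood with weight decay can, from one expert, at a rate that does not deteriorate with the width. The result is limited to two-layer teachers whose neurons depend on the action, and the coverage parameter $L$ can be large in high dimension. Extending it to deep networks, and showing that gradient descent finds a $\lambda$-fit, remain open.

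## References

- S. Akiyama and T. Suzuki (2021). On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. arXiv:2106.06251.
- F. Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- E. Candès and C. Fernandez-Granda (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*
- H. Cao, S. Cohen and L. Szpruch (2021). Identifiability in inverse reinforcement learning. arXiv:2106.03498.
- L. Chizat, E. Oyallon and F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- J. Fu, K. Luo and S. Levine (2018). Learning robust rewards with adversarial inverse reinforcement learning. *ICLR*.
- M. Jaggi (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.
- E. Jenner and A. Gleave (2022). Preprocessing reward functions for interpretability. Preprint.
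- T. Magnac and D. Thesmar (2002). Identifying dynamic discrete decision processes. *Econometrica*.
- B. Neyshabur, R. Tomioka and N. Srebro (2015). In search of the real inductive bias. *ICLR Workshop*.
- A. Ng, D. Harada and S. Russell (1999). Policy invariance under reward transformations. *ICML*.
- A. Ng and S. Russell (2000). Algorithms for inverse reinforcement learning. *ICML*.
- G. Ongie, R. Willett, D. Soudry and N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
- P. Rolland, L. Viano, N. Schürhoff, B. Nikolov and V. Cevher (2022). Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*.
- D. Rolnick and K. Kording (2020). Reverse-engineering deep ReLU networks. *ICML*.
- A. Schlaginhaufen and M. Kamgarpour (2023). Identifiability and generalizability in constrained inverse reinforcement learning. arXiv:2306.00629.
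- A. Schlaginhaufen and M. Kamgarpour (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.
- M. L. Shehab, A. Tercan and N. Ozay (2025). Efficient reward identification in max entropy reinforcement learning with sparsity and rank priors. arXiv:2508.07400.
- L. van der Laan, N. Kallus and A. Bibaut (2025). Inverse reinforcement learning with just classification and a few regressions. arXiv:2509.21172.
- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour and G. Ramponi (2026). Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296.
- Y. Wang, Y. Hua, E. Candès and M. Pilanci (2022). Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265.
- S. Zeng, C. Li, A. Garcia and M. Hong (2022). Maximum-likelihood inverse reinforcement learning with finite-time guarantees. arXiv:2210.01808.
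- R. Zhang, S. Zeng, C. Li, A. Garcia and M. Hong (2025). Understanding inverse reinforcement learning under overparameterization: non-asymptotic analysis and global optimality. arXiv:2503.17865.
- M. Zhou and R. Ge (2024). How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766.
- M. Zhou, R. Ge and C. Jin (2021). A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*.

# Supplementary Material

## A Auxiliary Lemmas

**Lemma 1 (Likelihood).** *For bounded rewards $r,r'$, we have $\|Q_r-Q_{r'}\|_\infty\le\|r-r'\|_\infty/(1-\gamma)$ and*
$$0\le J(r')-J(r)-\langle r'-r,\rho_{\pi_r}\rangle\lesssim\|r-r'\|_\infty^2 .$$
*If $r-r^*$ has oscillation $\lesssim1$, then $\operatorname{dist}_2(r-r^*,\mathcal U)^2\lesssim\mathcal L(r^*)-\mathcal L(r)$.*

We now construct the tests. Put $\delta_0=1/(6L)$ and $h_0=\delta_0/25$. Fix $j$ and use the coordinates $(y,t)$ on $Z_j$, so that $t=z_j^*\cdot\bar x$. Let $\omega=\mathrm{Unif}(B_j)\otimes dt$ on $Z_j$. Assumption 2 gives $\omega\le2L\rho$.

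For $z=(w,b)\in\mathbb R^{d+1}$, write $z\cdot\bar x=\alpha_zt+\beta_z(y)$, where
$$\alpha_z=w\cdot w_j^*,\qquad w_\perp=w-\alpha_zw_j^*,\qquad \beta_z(y)=z\cdot\bar x_j+w_\perp\cdot y .$$
Since $z-\alpha_zz_j^*=(w_\perp,\ \beta_z(0)-w_\perp\cdot x_j)$, we have
$$|z-\alpha_zz_j^*|\le2|w_\perp|+|\beta_z(0)|. \tag{5}$$

Let $\chi(t)=(1-t^2)_+^3$. Let $\varphi(y)$ be proportional to $(1-|y|^2/\operatorname{rad}(B_j)^2)_+^5$, with mean one on $B_j$. The normalizing constant is $O(d^5)$, so $\varphi$ has $C^4$ norm $\lesssim1$. Write $\mathbb E_\varphi$ for expectation under $\varphi\,\mathrm{Unif}(B_j)$. The one-dimensional marginals of this law are centered and have density $\lesssim1$, hence variance $\gtrsim1$.

A *probe of scale $h\le h_0$ at kink $j$* is either the *basic probe*
$$g=\varphi(y)\chi(t/h),$$
or, for a Euclidean unit vector $v\in\mathbb R^{d+1}$, the *directional probe*
$$g=\varphi(y)\chi(t/h)\big(\alpha_v-t\beta_v(y)\big).$$
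Every probe is supported in $Z_j\cap\{|t|\le h\}$. Its $y$-derivatives of order at most four are $\lesssim1$, and $|\partial_t^2g|\lesssim h^{-2}$. Define
$$T_gF=\int F\,\partial_t^2g\,d\omega,\qquad \eta_g(z)=T_g\sigma_z .$$
Note that $T_g$ annihilates affine functions.

**Lemma 2 (Probes nearly annihilate shaping).** *For each probe of scale $h$:*

*(a) $|T_gF|\lesssim h^{-3/2}\|F\|_2$ for every $F\in L^2(\rho)$.*

*(b) $|T_g\Phi|+|T_g(P\Phi)|\lesssim h\|\Phi\|_\infty$ for every bounded function $\Phi$ of the state. This holds for any kernel satisfying Assumption 3.*

*(c) $|T_gU|\lesssim h^{1/2}\|U\|_2$ for every $U\in\mathcal U$.*

**Lemma 3 (Probes detect neurons).** *Let $g$ be a probe of scale $h$ at kink $j$.*

*(a) The function $\eta_g$ has $C^2$ norm $\lesssim h$ on the ball of radius $\delta_0$ around each $z_{j'}^*$ with $j'\ne j$. Also, $|\eta_g(z)|\lesssim h$ for each unit neuron with $\min_\pm|z\pm z_j^*|\ge\delta_0$.*

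*(b) For the basic probe, $\eta_g(z_j^*)=1$, and $0\le\eta_g\le1$ on unit neurons. There is $C_1\lesssim1$ such that $\eta_g(z)\le\frac12$ for each unit neuron with $\min_\pm|z\pm z_j^*|\ge C_1h$.*

*(c) For the probe in direction $v$, $T_g(\mathbf 1\{t>0\}\,v\cdot\bar x)\gtrsim1$.*

**Lemma 4 (Concentration).** *Suppose $\iota\le1$. With probability at least $1-p$, the bound*
$$|\langle F,\hat\rho-\rho\rangle|\lesssim\iota\|F\|_2+\iota^2$$
*holds for all $F=\sigma_z+\mathbf 1\{z_j^*\cdot\bar x>0\}\,z'\cdot\bar x+z''\cdot\bar x$ with $j\le k$ and $|z|,|z'|,|z''|\le2$.*

We also use that the coefficient vector of an affine function $\ell$ has norm $\lesssim\|\ell\|_2$. This holds because $\rho\ge L^{-1}\mathrm{Unif}(Z_1)$ and the covariance of $\mathrm{Unif}(Z_1)$ has least eigenvalue $\gtrsim1$.

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

The first bound follows because the soft Bellman operator is a $\gamma$-contraction in the sup norm. By (1),
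$$J(r')-J(r)-\langle r'-r,\rho_{\pi_r}\rangle=\langle\log(\pi_r/\pi_{r'}),\rho_{\pi_r}\rangle .$$
This is an average over states of the Kullback–Leibler divergence
$$\log\mathbb E_{\pi_r}e^{Q_{r'}-Q_r}-\mathbb E_{\pi_r}(Q_{r'}-Q_r),$$
which lies in $[0,\frac12\|Q_{r'}-Q_r\|_\infty^2]$ by Hoeffding's lemma.

For the last claim, let $H=\log(\pi^E/\pi_r)$. Adding a constant to $r$ does not change $H$, so the first bound gives $|H|\lesssim1$. We have $\langle e^{-H},\rho\rangle=1$, and $u+e^{-u}-1\ge u^2/(2+|u|)$ for all real $u$. Thus
$$\|H\|_2^2\lesssim\langle H,\rho\rangle=\mathcal L(r^*)-\mathcal L(r).$$
By (1), $r-r^*+H\in\mathcal U$. ∎

### B.2 Proof of Lemma 2

Part (a) follows from Cauchy–Schwarz and $\omega\le2L\rho$.

For the other parts, write the vector field of Assumption 3 as $X=w_j^*+Y$, where $Y$ is tangent to the kink. Let $\dot Y=\partial_tY$. For a vector field $V$, put $V^\dagger\psi=-\operatorname{div}(\psi V)$. Then
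$$\partial_t=Y^\dagger-X^\dagger,\qquad \partial_tY^\dagger=Y^\dagger\partial_t+\dot Y^\dagger .$$
Applying these identities gives
$$\partial_t^2g=\big(Y^\dagger Y^\dagger g-\dot Y^\dagger g\big)-2X^\dagger Y^\dagger g+X^\dagger X^\dagger g .$$

Let $F=P\Phi$. For $\psi\in C^1$ supported in $Z_j$, we have $\int F\,X^\dagger\psi\,dx=\int(XF)\psi\,dx$. To see this, compose $F$ with the flow of $X$, integrate against $\psi$, and differentiate at time zero, once directly and once after changing variables. The same identity holds with $XF$ in place of $F$. Since $\omega$ is a multiple of Lebesgue measure on $Z_j$,
$$T_gF=\int\Big[F\,\big(Y^\dagger Y^\dagger g-\dot Y^\dagger g\big)-2(XF)\,Y^\dagger g+(X^2F)\,g\Big]d\omega .$$
No $t$-derivative of $g$ remains. Assumption 3 therefore gives
$$|T_g(P\Phi)|\lesssim\int_{|t|\le h}\sqrt{P(\Phi^2)}\,d\omega .$$

Now let $w_A$ be the action component of $w_j^*$. The constant field $X=(0,w_A)/|w_A|^2$ satisfies $X\cdot w_j^*=1$, $|X|\le L$ and $X\Phi=0$. The same calculation gives
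$$|T_g\Phi|\lesssim\int_{|t|\le h}|\Phi|\,d\omega.$$
These two bounds prove (b).

The state marginal of $\rho$ dominates $\gamma\rho P$, so $\gamma\langle P(\Phi^2),\rho\rangle\le\|\Phi\|_2^2$. By Cauchy–Schwarz, the two bounds yield $|T_g(D\Phi)|\lesssim h^{1/2}\|\Phi\|_2$. The same domination gives $\|\gamma P\Phi\|_2\le\sqrt\gamma\,\|\Phi\|_2$, so
$$(1-\sqrt\gamma)\|\Phi\|_2\le\|D\Phi\|_2\le2\|\Phi\|_2. \tag{6}$$
This proves (c) for bounded potentials. It extends to $\mathcal U$ by the continuity in (a). ∎

### B.3 Proof of Lemma 3

Let $d_j(z)$ be the distance from $z$ to the line $\mathbb Rz_j^*$. If $z$ is a unit neuron and $uz_j^*$ is its projection onto this line, then $\big||u|-1\big|\le d_j(z)$. Since $|z_j^*|\le\sqrt2$,
$$\min_\pm|z\pm z_j^*|\le3d_j(z). \tag{7}$$
For any $z$, (5) gives the alternative
$$|w_\perp|\ge d_j(z)/4\qquad\text{or}\qquad|\beta_z|>d_j(z)/4\ \text{ on }B_j . \tag{8}$$

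(a) By (7) and Assumption 1, all the points in question satisfy $|z|\le2$ and $d_j(z)\ge\delta_0/3$.

In the second case of (8), $|\alpha_z|h<\delta_0/12$ implies that $z\cdot\bar x$ has constant sign on the support of $g$. This remains true near $z$, so $\eta_g$ vanishes near $z$.

In the first case, let $\partial=|w_\perp|^{-2}\,w_\perp\cdot\nabla_y$. Then $\partial^2(\sigma_z^3/6)=\sigma_z$ and $\partial_t^2(\sigma_z^3/6)=\alpha_z^2\sigma_z$. Integration by parts gives
$$\eta_g(z)=\alpha_z^2\int\sigma_z\,\partial^2g\,d\omega=\frac{\alpha_z^2}{6}\int\sigma_z^3\,\partial^4g\,d\omega .$$
The last integrand is $C^2$ in $z$, with derivatives $\lesssim1$ because $|w_\perp|\gtrsim1$. Its support has $\omega$-measure at most $2h$. This proves (a).

(b) Integrating in $t$ gives
$$\eta_g(z)=|\alpha_z|\;\mathbb E_\varphi\,\chi\big(\beta_z(y)/(\alpha_zh)\big),$$
with value zero if $\alpha_z=0$. Thus $\eta_g(z_j^*)=1$, and $0\le\eta_g(z)\le\mathbb P_\varphi(|\beta_z|\le h)$ for unit neurons. Suppose $d_j(z)\ge4h$. This probability is zero in the second case of (8). In the first case it is $\lesssim h/d_j(z)$, by the bound on marginal densities. Now use (7) and take $C_1$ large enough.

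(c) For compactly supported $G\in C^2(\mathbb R)$,
$$\int_0^\infty(\alpha t+\beta)G''(t)\,dt=\alpha G(0)-\beta G'(0).$$
The quantity in (c) therefore equals $\alpha_v^2+\mathbb E_\varphi\beta_v^2$. By the variance bound, this is $\gtrsim\alpha_v^2+\beta_v(0)^2+|\nabla\beta_v|^2$, which is $\gtrsim|v|^2=1$ by (5). ∎

### B.4 Proof of Lemma 4

For one trajectory, the variable $(1-\gamma)\sum_t\gamma^tF(x_t)$ has mean $\langle F,\rho\rangle$ and is bounded by an absolute constant. By Jensen's inequality, its second moment is at most $\|F\|_2^2$. The functions $F$ are Lipschitz in $(z,z',z'')$ in the sup norm, so they have a $1/n$-net of size $k\,O(n)^{3(d+1)}$. Bernstein's inequality and a union bound prove the claim on the net. Passing to all $F$ costs $\lesssim1/n\lesssim\iota^2$. ∎

## C Identification of the Reward: Proof of Theorem 1

Put $\Delta=r_\theta-r^*$. Both rewards are $R$-Lipschitz, so the last claim of the theorem follows from Lemma 1.

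**Step 1: Grouping the neurons.** Write $r_\theta$ in the normal form (2), omitting zero coefficients. Put $i$ in the group $I_j$ if $c_i$ has the sign of $c_j^*$ and $\min_\pm|z_i\pm z_j^*|<\delta_0$. The groups are disjoint by Assumption 1. The remaining neurons are *free* and form the set $I_0$.

Replacing $z_i$ by $-z_i$ changes the network by an affine function. Make this replacement where needed, so that $\delta_i:=|z_i-z_j^*|<\delta_0$ for $i\in I_j$. Set $\delta_i=\delta_0$ for free neurons. Then, for some affine $\ell$,
$$\Delta=\ell+\sum_{j=1}^k\Delta_j+\sum_{i\in I_0}c_i\sigma_{z_i},\qquad\Delta_j=\sum_{i\in I_j}c_i\sigma_{z_i}-c_j^*\sigma_{z_j^*}.$$
Define
$$v_j=\sum_{i\in I_j}c_iz_i-c_j^*z_j^*,\qquad M(\delta)=\sum_{i:\,\delta_i\ge\delta}|c_i|,$$
$$W=\sum_i|c_i|\delta_i^{3/2},\qquad E=W+\sum_j|v_j|.$$
Note that $M\le R$ and $E\lesssim1$.

Let $\mathbf 1_j=\mathbf 1\{z_j^*\cdot\bar x>0\}$. Put $F_i=\sigma_{z_i}-\mathbf 1_j\,z_i\cdot\bar x$ for $i\in I_j$, and $F_i=\sigma_{z_i}$ for free $i$. Then
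$$\Delta=\ell+\sum_j\mathbf 1_j\,v_j\cdot\bar x+\sum_ic_iF_i. \tag{9}$$

For $i\in I_j$, the function $F_i$ vanishes unless exactly one of $z_i\cdot\bar x$ and $z_j^*\cdot\bar x$ is positive. In that case both have absolute value at most $\sqrt2\,\delta_i$. Assumption 2 gives
$$\|F_i\|_\infty\lesssim\delta_i,\qquad\|F_i\|_2\lesssim\delta_i^{3/2}. \tag{10}$$
These bounds also hold for free neurons, since $\delta_0\gtrsim1$. In particular, $\|\Delta-\ell\|_2\lesssim E$.

**Step 2: What the probes measure.** For $h\le h_0$, let
$$\zeta(h)=hE+\sup\{|T_g\Delta|:\ g\text{ is a probe of scale }h\}.$$
Fix a probe at kink $j$, and let $j'\ne j$. Since $\eta_g$ is positively homogeneous, $\eta_g(z_{j'}^*)=\nabla\eta_g(z_{j'}^*)\cdot z_{j'}^*$. Taylor's theorem and Lemma 3(a) give
$$|T_g\Delta_{j'}|\le|\nabla\eta_g(z_{j'}^*)\cdot v_{j'}|+Ch\sum_{i\in I_{j'}}|c_i|\delta_i^2\lesssim hE. \tag{11}$$

Take the basic probe and expand $\operatorname{sign}(c_j^*)\,T_g\Delta$. A free neuron of the opposite sign contributes at most zero, because $\eta_g\ge0$. A free neuron of the same sign is at least $\delta_0$ away from $\pm z_j^*$, so it contributes at most $Ch|c_i|$. The free mass $\sum_{I_0}|c_i|$ is $\lesssim E$. Hence
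$$|c_j^*|\le\sum_{i\in I_j}|c_i|\,\eta_g(z_i)+C\zeta(h). \tag{12}$$

Sum (12) over $j$ and compare with $\sum_i|c_i|\le\Omega^*+\xi$. Free neurons do not appear in the sums in (12). By Lemma 3(b), grouped neurons appear with weight at most $1$, and with weight at most $\frac12$ when $\delta_i\ge C_1h$. Therefore
$$\tfrac12M(C_1h)\le\xi+C\zeta(h). \tag{13}$$

If $v_j\ne0$, take the probe in direction $v_j/|v_j|$. We have
$$T_g(\mathbf 1_j\,v_j\cdot\bar x)=T_g\Delta-\sum_{j'\ne j}T_g\Delta_{j'}-\sum_{i\in I_j\cup I_0}c_iT_gF_i .$$
Lemma 3(c), Lemma 2(a), (10) and (11) yield
$$|v_j|\lesssim\zeta(h)+h^{-3/2}W. \tag{14}$$

**Step 3: Removing the shaping function.** Let $U$ be the orthogonal projection of $\Delta$ onto $\mathcal U$, so that $\|\Delta-U\|_2=\varepsilon$. By Step 1, $\operatorname{dist}_2(\ell,\mathcal U)\lesssim\varepsilon+E$. The definition of $\kappa$ provides $\ell_0\in\mathcal N$ with
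$$\|\ell-\ell_0\|_2+\|\Delta-\ell_0\|_2+\|U-\ell_0\|_2\lesssim\varepsilon+E. \tag{15}$$
Now $T_g\Delta=T_g(\Delta-U)+T_g(U-\ell_0)$, and $U-\ell_0\in\mathcal U$. Parts (a) and (c) of Lemma 2 give
$$\zeta(h)\lesssim\varepsilon h^{-3/2}+Eh^{1/2}. \tag{16}$$
The unknown shaping function now enters only through a small multiple of the error $E$ itself.

**Step 4: Combining the scales.** Fix $h_1\le h_0$. For $\delta\le\delta_0$, apply (13) and (16) at scale $\min(\delta/C_1,h_1)$. Since $M$ is nonincreasing,
$$M(\delta)\lesssim\xi_++\varepsilon\delta^{-3/2}+\varepsilon h_1^{-3/2}+Eh_1^{1/2}. \tag{17}$$
We have $W=\frac32\int_0^{\delta_0}\delta^{1/2}M(\delta)\,d\delta$. Use $M\le R$ for $\delta\le\varepsilon^{2/3}$, and (17) otherwise. This gives
$$W\lesssim\xi_++\bar\varepsilon\,h_1^{-3/2}+Eh_1^{1/2}.$$
Take $h_1=h^4$ and substitute into (14). Together with (16), this shows that for every $h\le h_0$,
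$$E\le Ch^{-15/2}(\xi_++\bar\varepsilon)+Ch^{1/2}E,$$
where $C$ does not depend on $h$. Choosing $h=\min\{h_0,(2C)^{-2}\}$ gives
$$E\lesssim\xi_++\bar\varepsilon. \tag{18}$$

**Step 5: Conclusion.** The $L^2$ bound follows from (15) and (18). If $\xi<0$, then (13), (16) and (18) give $-\xi\lesssim\zeta(h_0)\lesssim\bar\varepsilon$.

For the uniform bound, use (17) with $h_1=h_0$, and again split the integral at $\varepsilon^{2/3}$:
$$\sum_i|c_i|\delta_i=\int_0^{\delta_0}M(\delta)\,d\delta\lesssim\xi_++\varepsilon^{2/3}.$$
Here we used $\bar\varepsilon\lesssim\varepsilon^{2/3}$, which holds because $\varepsilon\le2R$. Combine this with (9), (10), (18) and $\|\ell-\ell_0\|_\infty\lesssim\|\ell-\ell_0\|_2$. ∎

**The activation $|t|$.** Replacing $z_i$ by $-z_i$ now leaves the network unchanged. Since $|t|=2\sigma(t)-t$, (9) holds with its two sums doubled and
$$\ell=\text{const}-\Big(\sum_jv_j+\sum_{i\in I_0}c_iz_i\Big)\cdot\bar x .$$
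The vector in parentheses has norm $\lesssim E$. Thus (15) holds with $\ell_0$ constant, without using $\kappa$. The other steps, and the proof of Theorem 2, are unchanged.

## D Finite-Sample Analysis: Proof of Theorem 2

Work on the event of Lemma 4, and let $G=\mathcal L(r^*)-\mathcal L(r_\theta)$. Every $\lambda$-fit satisfies
$$G+\lambda\xi\le\langle\Delta,\hat\rho-\rho\rangle+\lambda^2. \tag{19}$$

Apply Lemma 4 to each $F_i$ in (9). After rescaling, apply it also to $\ell-\ell_0$ and to each $\mathbf 1_j\,v_j\cdot\bar x$. By (10), (15) and (18),
$$|\langle\Delta-\ell_0,\hat\rho-\rho\rangle|\lesssim\iota(\varepsilon+E)+\iota^2\lesssim\iota(\xi_++\bar\varepsilon)+\iota^2 .$$

If $\ell_0$ is constant, then $\langle\ell_0,\hat\rho-\rho\rangle=0$. In general, $\ell_0$ has oscillation $\lesssim1$ by Theorem 1. Lemma 4 then bounds this term by $C\iota$, which is $\lesssim\lambda^2$ under the second choice of $\lambda$.

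In either case, for $C_*$ large enough, the term $C\iota\xi_+$ is at most $\lambda\xi_+/2$. Theorem 1 also gives $\xi\ge\xi_+-C\bar\varepsilon$ and $\varepsilon^2\lesssim G$. Thus (19) becomes
$$\varepsilon^2+\lambda\xi_+\lesssim\lambda\bar\varepsilon+\lambda^2 .$$

If $\varepsilon\ge\lambda$, then $\bar\varepsilon\le\Lambda\varepsilon$, so $\varepsilon\lesssim\lambda\Lambda$ and $\bar\varepsilon\lesssim\lambda\Lambda^2$. These bounds also hold if $\varepsilon<\lambda$, because $\bar\varepsilon$ is increasing in $\varepsilon$. Hence $\xi_+\lesssim\lambda\Lambda^2$. Theorem 1 completes the proof, since $\lambda\Lambda^2\lesssim(\lambda\Lambda)^{2/3}$. ∎

## E Convergence of Algorithm 1: Proof of Theorem 3

Put $\Omega_0=0$ and $\Omega_{t+1}=(1-\alpha)\Omega_t+\alpha|c_t|$. Then $r_t$ has cost $\Omega_t\le R$, and $\|r_{t+1}-r_t\|_\infty\le4\alpha R$.

Initially $Q_0=Q_{r_0}$. By contraction and Lemma 1,
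$$\|Q_{t+1}-Q_{r_{t+1}}\|_\infty\le\gamma\|Q_t-Q_{r_t}\|_\infty+\frac{4\alpha R}{1-\gamma}.$$
Thus $\|Q_t-Q_{r_t}\|_\infty\lesssim\alpha$. At each state, $\pi_t$ and $\pi_{r_t}$ are within $C\alpha$ in total variation, by the bound in B.1 and Pinsker's inequality. Coupling trajectories gives the same bound for their occupancies.

Fix a comparator network $r$ of cost $\Omega\le R$. Let $\nu_t=\hat\rho-\rho_{\pi_{r_t}}$. By the choice in Step 2, the normal form of $r$, and the occupancy bound,
$$\langle c_t\sigma_{z_t},\nu_t\rangle-\lambda|c_t|\ge\langle r,\nu_t\rangle-\lambda\Omega-C\alpha .$$

Let $\Gamma_t=\widehat{\mathcal L}(r)-\lambda\Omega-\widehat{\mathcal L}(r_t)+\lambda\Omega_t$. The lower and upper bounds on $J$ in Lemma 1 give, respectively,
$$\Gamma_t\le\langle r-r_t,\nu_t\rangle-\lambda(\Omega-\Omega_t),$$
$$\Gamma_t-\Gamma_{t+1}\ge\alpha\big[\langle c_t\sigma_{z_t}-r_t,\nu_t\rangle-\lambda(|c_t|-\Omega_t)\big]-C\alpha^2 .$$
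Together, these three inequalities yield $\Gamma_{t+1}\le(1-\alpha)\Gamma_t+C\alpha^2$. Since $\Gamma_0\lesssim1$, we obtain $\Gamma_K\lesssim e^{-\alpha K}+\alpha\lesssim(\log K)/K$. ∎

## F Extensions and Genericity

### F.1 Proof of Theorem 4

Subtract constants so that both rewards are bounded by $R$. Let $V'$ be the soft value of $r_\theta$ under $(P',\gamma')$. Then $V'$ and $V_{r^*}$ are bounded by $C$, and (1) gives
$$\Delta=\log(\pi'/\pi^E)+(V'-\gamma'P'V')-DV_{r^*}.$$
Put $\varepsilon'=\|\log(\pi'/\pi^E)\|_2$. Steps 1 and 2 of Supplementary C do not use the dynamics. Parts (a) and (b) of Lemma 2, with $E\lesssim1$, give
$$\zeta(h)\lesssim\varepsilon'h^{-3/2}+h .$$

Let $M_j=\sum_{i\in I_j}|c_i|$. By (12), $M_j\ge|c_j^*|-C\zeta(h)$, while $\sum_jM_j\le\Omega^*+\xi$. Hence
$$\sum_j\big|M_j-|c_j^*|\big|\lesssim\xi_++\zeta(h).$$
We also have
$$|v_j|\le\sqrt2\,\big|M_j-|c_j^*|\big|+\sum_{i\in I_j}|c_i|\delta_i,\qquad\sum_i|c_i|\delta_i\le RC_1h+M(C_1h).$$
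By (9), (10) and (13),
$$\|\Delta-\ell\|_\infty\lesssim\xi_++\varepsilon'h^{-3/2}+h.$$
Take $h=(\varepsilon')^{2/5}$, or let $h\to0$ if $\varepsilon'=0$. If this value exceeds $h_0$, the claim follows from $\|\Delta\|_\infty\le2R$. ∎

### F.2 Proof of Theorem 5

Each slice $r_\theta(\cdot,a)$ is a network on $\mathcal S$ of cost at most $\Omega(\theta)$. Apply Step 1 of Supplementary C to each slice, using that slice's $k$ teacher neurons. Define $M$, $W$ and $E$ by summing over slices. The total coefficient mass is at most $q(\Omega^*+\xi)$.

For a probe at kink $(j,a)$, replace $T_g$ by the contrast
$$\widetilde T_gF=T_gF(\cdot,a)-\frac1{q-1}\sum_{a'\ne a}T_gF(\cdot,a'),$$
and define $\zeta$ using these contrasts. A contrast annihilates every function of the state alone. The estimate for $P\Phi$ in B.2 holds in each slice. Thus Lemma 2 holds for $\widetilde T_g$. Lemma 3 holds for the family of all $kq$ separated kinks.

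It remains to check (13) and (14). Every group other than $(j,a)$, in any slice, contributes at most $ChE$, by (11). Free neurons in slice $a$ are treated as before. Free neurons in other slices contribute at most $Ch|c_i|$ if they are at least $\delta_0$ away from $\pm z_{j,a}^*$.

A free neuron in another slice that is closer than this contributes at most $|c_i|/(q-1)\le|c_i|/2$ to the basic contrast. Each neuron is this close to at most one kink. Therefore the sum of (12) over all kinks acquires one extra term, at most half the total free mass. Free neurons now have weight at most $\frac12$, which is all that the derivation of (13) requires. So (13) holds with $q\xi$ in place of $\xi$.

For the directional contrast, Lemma 2(a) bounds the contribution of all free neurons, in all slices, by $Ch^{-3/2}W$. So (14) holds too.

Steps 3–5 use only (9), (10), (13), (14) and Lemma 2, and apply unchanged. The bound on the rewards supplies the oscillation hypothesis of Lemma 1. Lemma 4 holds with the same proof for functions supported on one slice, so Supplementary D applies as well. ∎

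### F.3 Proof of Proposition 1

For almost every teacher, the kinks are distinct and the action components are nonzero. This gives Assumption 1 for large $L$.

The density $\pi^E$ is bounded above and away from zero. Since $\rho\ge(1-\gamma)\,\mu_0\otimes\pi^E$, the measure $\rho$ dominates a positive multiple of Lebesgue measure on $\mathcal X$. Conditioning on $s$, and using the nonzero action component, gives the upper bound near each kink. Thus Assumption 2 holds, for large $L$, on any sufficiently small cylinder around an interior point of the kink.

In case (a), take $X=w_j^*$. Differentiating the Gaussian density expresses the first two derivatives of $P\Phi$ as expectations of $\Phi(s')$ times polynomials in the noise, with locally bounded coefficients. Cauchy–Schwarz gives Assumption 3.

In case (b), let $\mathsf P_x$ be the orthogonal projection onto the kernel of the Jacobian of $f$ at $x$. On the open set where the Jacobian has rank $d'$, this projection is nonzero and $C^2$ in $x$. For each such $x$, the set $\{w:\mathsf P_xw=0\}$ is null in the sphere. By Fubini's theorem, for almost every $(w,b)$ we have $\mathsf P_xw\ne0$ at almost every point of the kink inside $\operatorname{int}\mathcal X$. Center a small cylinder at one such point, and set
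$$X(x)=\mathsf P_xw/|\mathsf P_xw|^2 .$$
Then $X\cdot w=1$. The map $f$, and hence $P\Phi$, is constant along the integral curves of $X$. This gives Assumption 3. ∎
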